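# The Cost of Local Discovery by Partitioning: Optimal Test Counts at Every Conditioning Set Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Local discovery by partitioning (LDP) selects a valid adjustment set (VAS) from $p$ unlabeled covariates with $O(p^2)$ independence tests, some of which condition on nearly every covariate. We determine how far these two costs can be reduced. Under the four sufficient conditions of LDP, with conditioning sets of size at most $k$, the optimal number of tests is

$$\Theta\left(p\log p+\frac{p\,(p-k)\log(p/k)}{\log\left(2+(p-k)^2/p\right)}\right)$$

for every $1\le k\le p$. A deterministic algorithm attains this bound, and no randomized algorithm improves on it. Thus $p\log p$ tests suffice, but only if a test may condition on all but about $\sqrt p$ covariates. Conditioning on $p^{0.99}$ covariates is no better than conditioning on one. The $p\log p$ bound extends to much more general graphs, but one edge from a confounder to a mediator can force $\Omega(p^2)$ tests. Recovering the partition labels also needs $\Omega(p^2)$ tests.

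## 1 Introduction

Covariate adjustment requires separating confounders from mediators. When the causal graph is unknown and the covariates may be post-treatment, this must be done from data. A constraint-based method then has two costs. The number of conditional independence (CI) tests drives runtime. The size of their conditioning sets, called their *order*, drives sample size. A Fisher-z test of order $k$, for example, needs more than $k+3$ observations.

Maasch et al. (2024) designed LDP with both costs in mind. It assumes that the covariates include an instrument and a variable associated with the outcome but not the exposure, without knowing which they are. It performs $O(p^2)$ tests. Most have order at most two, but those in its fifth step can have order $p-1$.

We ask whether either cost is necessary. Under the conditions for LDP's full correctness theorem, each can be sharply reduced, but not both at once.

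**Contributions** We give matching upper and lower bounds for VAS discovery in this setting.

- *Time against order:* We determine the optimal test count at every maximum order, up to an absolute constant (Theorem 4.1).
- *Near-linear discovery:* With unrestricted order, $O(p\log p)$ tests suffice under a much weaker structural condition, which forbids only edges from confounders to mediators (Theorem 4.3).
- *Where LDP is optimal:* Quadratically many tests are needed to succeed on every graph where LDP does, and also to recover its labels (Theorems 4.4 and 4.5).

**Organization** Section 2 defines the query model and Section 3 states the graphical conditions. Section 4 presents the algorithms and bounds. Section 5 discusses earlier work and Section 6 lists limitations. All proofs are in Appendix A.

## 2 Preliminaries

Let $\mathcal G$ be a directed acyclic graph (DAG) containing an exposure $X$, an outcome $Y$, observed covariates $\mathbf Z$ with $|\mathbf Z|=p$, and possibly latent variables. As in LDP, $X$ and $Y$ are marginally dependent and $Y$ is not an ancestor of $X$. A *trek* is a path without colliders. A *mediator* is an interior node of a directed path from $X$ to $Y$. A set is *ancestral* if it contains the parents of its members. We write $\log$ for $\log_2$.

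**Definition 2.1** (Valid adjustment, Pearl 1995). A set of observed covariates is a VAS if it contains no descendant of $X$ and blocks every backdoor path, that is, every path $X\leftarrow\cdots Y$.

**Definition 2.2** (Test). A test specifies two observed variables $a,b$, its *endpoints*, and a set $\mathbf C$ of other observed variables. An oracle reports whether $a\perp b\mid\mathbf C$. The order of the test is $|\mathbf C|$.

We assume the Markov condition and faithfulness, so $\perp$ coincides with $d$-separation. Algorithms may be adaptive and randomized. They must be correct with probability at least $2/3$ on each graph in the stated class, and are charged their worst-case number of tests.

We use three standard facts.

1. Two sets are $d$-separated by $\mathbf C$ exactly when $\mathbf C$ separates them in the moral graph of the smallest ancestral set containing all three (Lauritzen et al., 1990).
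2. Two nodes are $d$-connected given $\mathbf C$ exactly when they are joined by an *active walk*, whose colliders lie in $\mathbf C$ and whose non-colliders lie outside it (Shachter, 1998).
3. DAGs with the same skeleton and $v$-structures have the same $d$-separations (Verma and Pearl, 1990).

## 3 Causal Partitions and Sufficient Conditions

We need only a coarse form of the eight partitions of Maasch et al. (2024). Every node other than $X$ and $Y$, observed or latent, belongs to one of four groups.

| Group | Members |
|---|---|
| $\mathbf Z_{4,8}$ | Nodes with no trek to $X$. Those with a trek to $Y$ form $\mathbf Z_4$. |
| $\mathbf Z_{\rm De}$ | Descendants of $X$ or of $Y$. |
| $\mathbf Z_1$ | Remaining nodes with a trek to $Y$ that avoids $X$ (confounders and proxies). |
| $\mathbf Z_5$ | All other nodes (instruments and proxies). |

The conditions are numbered as in that paper.

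- **C1** $\mathbf Z_4$ has an observed member.
- **C2** $\mathbf Z_5$ has an observed member, and each member of $\mathbf Z_1$ is marginally independent of some observed member of $\mathbf Z_5$.
- **C3** No edge joins two different groups.
- **C4** There are no latent variables.

The original C3 forbids inter-partition active paths and implies the version above. Indeed, the eight partitions refine our four groups, except that we place pretreatment M-colliders in $\mathbf Z_1$. The original C3 excludes these colliders, because their treks to $X$ pass through another partition. The hard graphs for Theorems 4.1, 4.2 and 4.5 satisfy both versions.

Given C3, the following condition is weaker than C4.

- **C4′** The observed members of $\mathbf Z_1$ block all backdoor paths.

## 4 Optimal VAS Discovery at Every Order

Let $T(p,k)$ be the least number of tests of order at most $k$ that suffices to find a VAS in every graph satisfying C1–C4.

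**Theorem 4.1** (Optimal test count). *Uniformly over $1\le k\le p$, as $p\to\infty$,*

$$T(p,k)=\Theta\left(p\log p+\frac{p\,(p-k)\log(p/k)}{\log\left(2+(p-k)^2/p\right)}\right).\tag{1}$$

*The upper bound is deterministic and also holds with C4′ in place of C4. The lower bound holds even for deciding whether $X$ and $Y$ have any confounder.*

| Maximum order $k$ | $T(p,k)$ |
|---|---|
| $1\le k\le p^{1-\varepsilon}$, fixed $\varepsilon>0$ | $\Theta(p^2)$ |
| $\alpha p$, fixed $0<\alpha<1$ | $\Theta(p^2/\log p)$ |
| $p-p^{\beta}$, fixed $1/2<\beta<1$ | $\Theta(p^{2\beta}/\log p)$ |
| $p-O(\sqrt{p\log p\log\log p})$ | $\Theta(p\log p)$ |

The last row is the only range in which $O(p\log p)$ tests suffice.

**High-Level Overview** The algorithm first uses $O(p)$ marginal tests to find some $Q\in\mathbf Z_4$ and the set

$$\mathbf A=\{z\in\mathbf Z\setminus\{Q\}: z\not\perp X,\ z\perp Q\}.$$

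It then looks for two marginally independent members of $\mathbf A$. One such pair determines a VAS. If there is none, the empty set is a VAS.

The search uses bisection. Suppose $w\not\perp Y\mid\mathbf C_0$ and $w\perp Y\mid\mathbf C_1$, with $\mathbf C_0\subset\mathbf C_1$. Add the elements of $\mathbf C_1\setminus\mathbf C_0$ in a fixed order. In $O(\log p)$ tests, binary search finds a *pivot*, an element whose addition turns dependence into independence. This does not require monotonicity.

There are three subroutines.

- **Check$(v)$.** Test $v$ marginally against the rest of $\mathbf A$. If any test reports independence, halt and return $\{v\}\cup\{z\in\mathbf A\setminus\{v\}:z\not\perp v\mid X\}$.
- **Probe$(\mathcal S)$**, for a family $\mathcal S$ of subsets of $\mathbf A$. For each $w\in\mathbf A$ with $w\not\perp Y\mid X$, look for the first $\mathbf S\in\mathcal S$ with $w\perp Y\mid X\cup(\mathbf S\setminus w)$. If there is one, bisect from $\{X\}$ to find a pivot $b$. If $w\perp b$, call Check$(w)$.
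- **Reps$(\mathbf D,s)$**, the heavy-hitters procedure of Misra and Gries (1982). Scan $\mathbf D$, keeping at most $\lfloor|\mathbf D|/s\rfloor$ representatives with counters. If the next variable is dependent on a representative given $X$, increment the first such counter. Otherwise add it with counter one if there is room. If there is no room, discard it, decrement all counters and drop those at zero. Return the final representatives.

**Algorithm 1.** Put $d=p-k$, compute $\mathbf A$, and run the applicable case. Return $\emptyset$ if no call to Check halts.

*Case 1: $k\le 7p/8$.* Put $s=\lfloor\log p/(2\log(3ep/k))\rfloor$. If $s=0$, Check every member of $\mathbf A$. Otherwise:

1. Check every member of Reps$(\mathbf A,s)$.
2. Split $\mathbf A$ into as few pieces of size at most $\lfloor(k-1)/s\rfloor$ as possible. Probe the family of unions of $s$ pieces, or $\{\mathbf A\}$ if there are fewer than $s$ pieces.

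*Case 2: $k>7p/8$.* If $|\mathbf A|<k$, call Probe$(\{\mathbf A\})$. Otherwise choose $\mathbf D\subseteq\mathbf A$ of size $4d$ and put $s=\lceil\frac14\log(2+d^2/p)\rceil$.

1. Run Reps$(\mathbf D,s)$ and start one class at each representative. Assign each other member of $\mathbf D$ to the first representative on which it depends given $X$, or else to a leftover class.
2. List $\mathbf D$ class by class, and Check the element in position $2d$.
3. Choose $2s$ disjoint pieces of $\mathbf D$, each of size $\lceil d/s\rceil$. Probe the family of sets obtained from $\mathbf A$ by removing $s$ pieces, or the first $d$ listed elements, or the last $d$.

*Intuition for the lower bound.* Split the covariates into random blocks of size $t$. One block holds an instrument and $t-1$ confounders, and the others hold mediators. Only two kinds of test distinguish this graph from one where every block holds mediators. One pairs the instrument with a member of its block. The other has the instrument as an endpoint and conditions on the rest of its block. Small blocks make the first kind hard to find, and large blocks make the second kind hard to find. Balancing them gives the second term of (1). For $k\le p^{1-\varepsilon}$ the hard graphs have only $O(1/\varepsilon)$ confounders, so the cost does not come from a large VAS.

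**Vector Tests** Definition 2.2 describes the tests that LDP uses. Some statistical procedures also test $\mathbf U\perp\mathbf V\mid\mathbf C$ for sets $\mathbf U$ and $\mathbf V$. We call this a *vector test* of size $|\mathbf U|+|\mathbf V|+|\mathbf C|$.

**Theorem 4.2.** *Under C1–C4, VAS discovery takes $\Theta(p\log p+p^2/\sigma^2)$ vector tests of size at most $\sigma$, for $3\le\sigma\le p$. The algorithm conditions only on $X$.*

### 4.1 Weaker Conditions and Partition Labels

Condition C3 is restrictive. With unrestricted order, it can be replaced by one of its consequences.

- **C5** No edge points from $\mathbf Z_1$ into a mediator.

This permits M-structures, arbitrary colliders, and edges from $\mathbf Z_4$ or $\mathbf Z_5$ into confounders.

**Algorithm 2.**

1. Compute $\mathbf A$ and $\mathbf I=\{z\in\mathbf Z:z\perp X\}$. Put $\mathbf J=\mathbf I\cup\{X\}$ and $\mathbf S=\emptyset$.
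2. Compute $\mathbf B=\{z\in\mathbf A:z\not\perp Y\mid\mathbf J\cup(\mathbf A\setminus z)\}$.
3. For each $w\in\mathbf A\setminus\mathbf B$, repeat the following while $w\not\perp Y\mid\mathbf J\cup\mathbf S$. Bisect between $\mathbf J\cup\mathbf S$ and $\mathbf J\cup\mathbf B$ to find a pivot $b$. If $w\perp b$, add $b$ to $\mathbf S$. Otherwise move to the next $w$.
4. Return $\mathbf I\cup\mathbf S$.

**Theorem 4.3** (Near-linear discovery). *Under C1, C2, C4 and C5, Algorithm 2 returns a VAS after $O(p\log p)$ tests. This count is optimal.*

*Intuition.* A variable is accepted only with proof that it is not a descendant of $X$. An unhelpful $w$ wastes one bisection. Under C5, a true instrument never yields a mediator as its pivot, so its loop continues until every backdoor path is blocked.

**Theorem 4.4** (One edge forces quadratic cost). *Under C1, C2 and C4, VAS discovery needs $\Omega(p^2)$ tests, even vector tests of unlimited size. This holds on each of two subclasses:*

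- *(a) graphs with exactly one edge from $\mathbf Z_1$ into a mediator;*
- *(b) graphs on which LDP returns a VAS.*

**Theorem 4.5** (Labels cost more than adjustment). *Under C1–C4, recovering $\mathbf Z_1$ or $\mathbf Z_5$ needs $\Omega(p^2)$ tests in the sense of Definition 2.2, whatever their order.*

## 5 Comparison to Prior Methods

**Local Discovery for Adjustment** The closest work is LDP, which comes with a quadratic upper bound and no lower bound. From it we take the screen by a member of $\mathbf Z_4$ and the use of marginal independence between instruments and confounders. The last step in the proof of Theorem 4.3 is the reasoning behind its $\mathbf Z_5$ criterion and the earlier rule of Entner et al. (2013). Step 2 of Algorithm 2 follows LD3 (Maasch et al., 2025). LD3 finds the parents of $Y$ in linearly many tests, but does not separate confounders from mediators. Other local methods (Gupta et al., 2023; Schubert et al., 2026; Liu et al., 2026) cover more graphs at exponential worst-case cost.

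**Test Complexity of Global Discovery** Shiragur et al. (2024) learn a coarse causal graph in $O(p^5)$ tests. Kocaoglu (2023) characterizes what tests of bounded order can identify. Zhang et al. (2024) and Franquesa Monés et al. (2026) prove lower bounds for verifying an equivalence class that are exponential in its largest undirected clique. Like them, we use the fact that removing edges from a clique changes few CI statements. In our setting tests of order one already identify the answer, and the question is how many tests a higher order saves.

**Learning Hidden Partitions** Our hard graphs draw on the hidden matching problem (Alon et al., 2004) and on clustering with same-cluster queries (Mazumdar and Saha, 2017). Bounds for those problems do not give Theorem 4.1, since a conditioning set can contain a block without the algorithm having learned that block. Lemma A.6 handles this possibility. Black et al. (2025) prove a $\tilde\Theta(p^2/\sigma^2)$ bound for learning partitions with subset queries of size $\sigma\le\sqrt p$. Theorem 4.2 uses their simulation by pairwise queries.

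## 6 Limitations and Future Work

All bounds are worst-case and assume an oracle. We give no finite-sample guarantees. Our algorithms rely on the stated conditions and do not test them. Their output is valid but need not be minimal or efficient, and Algorithm 1 retains instruments. The full trade-off is proved under C3. Under C5 alone its lower bound still applies, but we have matched it only at unrestricted order.

## Appendix A: Proofs

### A.1 Upper Bound in Theorem 4.1

Under C3, the groups $\mathbf Z_1$, $\mathbf Z_5$ and $\mathbf Z_{4,8}$ are ancestral, because they contain no child of $X$ or $Y$. Nodes from two different ones are therefore marginally independent. Parents of $X$ lie in $\mathbf Z_1\cup\mathbf Z_5$. We also have:

> (∗) Any walk $X\leftarrow\cdots Y$ whose interior avoids $X$ and $Y$ has its interior in $\mathbf Z_1$.

Indeed, the interior starts in $\mathbf Z_1\cup\mathbf Z_5$ and stays in one group. Its last node is then a parent of $Y$, so that group is $\mathbf Z_1$. In particular, C3 and C4 imply C4′.

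Let $\mathbf K$ be the set of observed members of $\mathbf Z_1\cup\mathbf Z_5$.

**Lemma A.1.** *Assume C1–C3 and C4′.*

1. *$\mathbf K\subseteq\mathbf A$, and $\mathbf K$ is a VAS. The empty set is a VAS exactly when $\mathbf Z_1=\emptyset$.*
2. *For $v\in\mathbf K$ and $z\in\mathbf A\setminus v$, we have $v\not\perp z\mid X$ exactly when $z\in\mathbf K$.*
3. *Two marginally independent members of $\mathbf A$ both lie in $\mathbf K$. If $\mathbf Z_1\ne\emptyset$, every member of $\mathbf K$ belongs to such a pair.*
4. *If $\mathbf Z_1\ne\emptyset$, some observed $W\in\mathbf Z_5$ has the following property. For $\mathbf S\subseteq\mathbf A\setminus W$, the statement $W\perp Y\mid X\cup\mathbf S$ depends only on $\mathbf S\cap\mathbf Z_1$. It is false for $\mathbf S=\emptyset$ and true for $\mathbf S\supseteq\mathbf K\cap\mathbf Z_1$.*

*Proof.* (1) Members of $\mathbf K$ depend on $X$ and are independent of $Q$. By (∗), and because $\mathbf Z_5$ is ancestral, a backdoor path active given $\mathbf K$ is active given $\mathbf K\cap\mathbf Z_1$. Condition C4′ excludes this.

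If $\mathbf Z_1=\emptyset$, there is no backdoor path. Otherwise $\mathbf Z_1$ has a parentless member. Its trek to $X$ and its trek to $Y$ avoiding $X$ are directed, and together they contain a backdoor trek.

(2) Descendants of $Y$ depend on $Q$. So $\mathbf A\setminus\mathbf K$ lies in the set $\mathbf M$ of nodes in $\mathbf Z_{\rm De}$ that do not descend from $Y$. By C3, the parents of $\mathbf M$ lie in $\mathbf M\cup\{X\}$. Hence $\mathbf Z_1\cup\mathbf Z_5\cup\{X\}\cup\mathbf M$ is ancestral, and $X$ separates $\mathbf K$ from $\mathbf M$ in its moral graph. Conversely, each member of $\mathbf K$ has a trek pointing into $X$. Two such treks form a walk that is active given $X$.

(3) Members of $\mathbf M$ descend from $X$, so they share an ancestor with every member of $\mathbf A$. If $\mathbf Z_1\neq\emptyset$, it has an observed member by part 1 and C4′. So does $\mathbf Z_5$, by C2, and the two groups are independent.

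(4) Choose an observed $W\in\mathbf Z_5$ with a shortest trek to $X$. The interior of this trek lies in $\mathbf Z_5$, so it is latent.

Take a walk from $W$ to $Y$ that is active given $X\cup\mathbf S$, stopped at its first visit to $Y$. It must visit $X$, and its last visit is a collider. The remainder is a walk of the form (∗) that is active given $\mathbf S$. Conversely, any such walk can be appended to the trek of $W$. By (∗), the existence of such a walk depends only on $\mathbf S\cap\mathbf Z_1$. The last two claims follow from part 1 and C4′. ∎

**Lemma A.2.** *If $\mathbf D\subseteq\mathbf A$ and $|\mathbf K\cap\mathbf D|\ge s$, then exactly one member of Reps$(\mathbf D,s)$ lies in $\mathbf K$.*

*Proof.* By Lemma A.1(2), $\mathbf K$ has at most one representative at any time. That representative counts only members of $\mathbf K$, and no other representative counts any. Each decrement step removes $\lfloor|\mathbf D|/s\rfloor+1>|\mathbf D|/s$ units, including the discarded variable. At most one of them comes from $\mathbf K$. There are fewer than $s$ such steps, so a unit from $\mathbf K$ survives. ∎

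**Lemma A.3.** *Under C1–C3 and C4′, Algorithm 1 returns a VAS, uses order at most $k$, and meets the bound (1).*

*Proof.* By Lemma A.1(2–3), any call to Check that halts returns $\mathbf K$. For correctness it remains to show that some call halts when $\mathbf Z_1\ne\emptyset$. In that case Check$(v)$ halts for every $v\in\mathbf K$. Also, Probe$(\mathcal S)$ halts if some member of $\mathcal S$ contains $\mathbf K$: by Lemma A.1(4), $W$ then yields a pivot in $\mathbf Z_1$, which is independent of $W$.

Check costs $O(p)$ tests, Reps costs at most $|\mathbf D|^2/s$, and Probe costs $O(p(|\mathcal S|+\log p))$. Their order is at most $k$ provided the members of $\mathcal S$ have size at most $k-1$.

*Case 1.* If $s=0$, all of $\mathbf K$ is checked, at cost $O(p^2)$. Suppose $s\ge1$. If $|\mathbf K|\ge s$, Step 1 checks a member of $\mathbf K$. Otherwise $\mathbf K$ lies in a set probed in Step 2.

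Here $k\ge3e\sqrt p\ge2s$, so $\lfloor(k-1)/s\rfloor\ge k/(2s)$. There are at most $3sp/k$ pieces, which gives $|\mathcal S|\le(3ep/k)^s\le\sqrt p$. Since $p/k\ge8/7$, the cost for any $s\geq 0$ is

$$O\left(\frac{p^2}{\max(s,1)}+p^{3/2}\right)=O\left(\frac{p^2\log(p/k)}{\log p}\right).$$

This meets (1) because $d\ge p/8$.

*Case 2.* If $|\mathbf A|<k$, the single Probe suffices and costs $O(p\log p)$. Otherwise $k\le|\mathbf A|\le p-1$, so $d\ge1$ and $|\mathbf A|>7d$. Also $s\le d$, so the pieces fit in $\mathbf D$. Each probed set omits at least $d$ members of $\mathbf A$ and thus has size at most $k-1$.

If $|\mathbf K\cap\mathbf D|<s$, then $s$ of the pieces miss $\mathbf K$. Otherwise Lemmas A.1(2) and A.2 make $\mathbf K\cap\mathbf D$ one class, hence an interval of the list. An interval misses the first $d$ positions, misses the last $d$, or contains position $2d$. In every case a call halts.

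Put $\rho=d^2/p$. Then $|\mathcal S|\le4^s+2=O(\sqrt{2+\rho})=O(1+\rho/\log(2+\rho))$. The total cost is $O(p\log p+d^2/\log(2+\rho))$. This meets (1) because $\log(p/k)\ge d/p$. ∎

### A.2 Lower Bound in Theorem 4.1

We use the following comparison. Suppose $(\mathcal G_0,\mathcal G)$ is a random pair of admissible graphs with no common correct output. Run an algorithm on both with the same coins. Both runs are correct with probability at least $1/3$. When they are, the run on $\mathcal G_0$ contains a test on which the graphs disagree. So it suffices to show that every deterministic algorithm with $q$ tests makes such a test with probability below $1/3$.

**The graphs.** The covariates are $Q$, $W_0$, a set of *candidates*, and isolated padding. The candidates are split into blocks, each carrying a complete DAG. A specified set $\mathbf P$ of candidates are parents of $Y$. The graph $\mathcal G_0$ also has the edges $Q\to Y$, $W_0\to X\to Y$, and $X\to z$ for every candidate $z$.

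Let $w$ be a candidate whose block $\mathbf K$ satisfies $\emptyset\ne\mathbf K\setminus w\subseteq\mathbf P$. Obtain $\mathcal G_w$ by three changes:

- replace all edges at $w$ by the single edge $w\to X$;
- reverse $X\to z$ for each $z\in\mathbf K\setminus w$;
- reverse $W_0\to X$.

Both graphs satisfy C1–C4. In $\mathcal G_0$ there is no confounder, and no VAS contains a candidate. In $\mathcal G_w$ we have $\mathbf Z_5=\{w\}$ and $\mathbf Z_1=\mathbf K\setminus w$, and every VAS contains $\mathbf Z_1$.

**Lemma A.4.** *If $\mathcal G_0$ and $\mathcal G_w$ disagree on a test with conditioning set $\mathbf C$, then $w$ is an endpoint and one of the following holds:*

- *(i) the other endpoint lies in $\mathbf K$;*
- *(ii) $w\in\mathbf P$ and $\mathbf K\setminus w\subseteq\mathbf C$.*

*If $w\notin\mathbf P$ and $|\mathbf K|=2$, they disagree on a vector test only when its set of candidates is exactly $\mathbf K$.*

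*Proof.* Form $\mathcal G^+$ from $\mathcal G_w$ by adding $w\to z$ for all $z\in\mathbf K\setminus w$, and $w\to Y$ if $w\in\mathbf P$. The graphs $\mathcal G^+$ and $\mathcal G_0$ have the same skeleton. All their $v$-structures are at $Y$ and coincide. So we may compare $\mathcal G_w$ with $\mathcal G^+$.

First suppose the test involves only $\mathbf K$, $Q$ and padding. Each moral graph consists of isolated nodes and one clique within $\mathbf K$. The clique contains $w$ only in $\mathcal G^+$. The answers can differ only if $w$ is tested against another member of $\mathbf K$.

Otherwise the two ancestral sets coincide and contain $X$ and $\mathbf K$. The added edges inside $\mathbf K$ do not change the moral graph, because all of $\mathbf K$ are parents of $X$. This settles the case $w\notin\mathbf P$, including vector tests.

The edge $w\to Y$ matters only if $Y$ is in the ancestral set. It then joins $w$ to $Y$ and to the other parents of $Y$. These nodes form a clique in both moral graphs, and the clique contains all neighbors of $w$. So the new edges affect separation only when $w$ is an endpoint. Even then, they can be bypassed through any $z\in\mathbf K\setminus w$ outside $\mathbf C$. ∎

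**Lemma A.5.** *$\Omega(p\log p)$ tests are necessary, even vector tests of unlimited size.*

*Proof.* Let $m=\lfloor(p-2)/2\rfloor$. Use blocks $u_i\to b_{\pi(i)}$ for $1\le i\le m$, with $\pi$ a uniform permutation and $\mathbf P=\{b_1,\dots,b_m\}$. Choose $w$ uniformly among the $u_i$. By Lemma A.4, each test names at most one pair, and can disagree only if that pair is the block of $w$.

Let $q=\lfloor(m/32)\log m\rfloor$ and $h=\lceil m/8\rceil$. A fixed list of $q$ pairs contains $h$ blocks with probability at most

$$\binom qh(m-h)^{-h}\le\left(\frac{eq}{h(m-h)}\right)^h\le m^{-h/2}$$

for large $m$. There are at most $2^q\le m^{m/32}$ transcripts. So the run on $\mathcal G_0$ names $h$ blocks with probability $o(1)$. Since $w$ is independent of that run, a disagreement has probability at most $1/8+o(1)$. ∎

The remaining term needs a bound on random assignments. Brègman (1973) proved that a square zero-one matrix with positive row sums $a_i$ has permanent at most $\prod_i f(a_i)$, where $f(a)=(a!)^{1/a}$. The AM–GM inequality gives $f(a)\le(a+1)/2$, so

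$$\left(\frac{f(a+1)}{f(a)}\right)^{a+1}=\frac{a+1}{f(a)}\ge2\ge(1+1/a)^{(a+1)/2}.$$

Thus $f(a)/\sqrt a$ is nondecreasing. Now place $n$ objects into $n$ slots by a uniform bijection, and suppose slot $i$ permits $a_i$ of the objects. Dividing the permanent by $n!=f(n)^n$ gives

$$\Pr[\text{every slot receives a permitted object}]\le\prod_i\sqrt{a_i/n}.\tag{2}$$

**Lemma A.6.** *Put $d=p-k$, $\rho=d^2/p$ and $L=\ln(p/k)$. If $\rho$ exceeds a sufficiently large absolute constant, then $\Omega(pdL/\ln\rho)$ tests of order at most $k$ are necessary.*

*Proof.* **Parameters.** Set

$$t=\left\lceil\frac{32\ln\rho}{L}\right\rceil,\quad r=\left\lfloor\frac{p-2}{t}\right\rfloor,\quad N=rt,\quad j=\left\lfloor\frac r{16}\right\rfloor,\quad H=\left\lfloor\frac d{512}\right\rfloor,\quad q=\left\lfloor\frac{rH}{100}\right\rfloor.$$

Note that $p\ge d\ge\rho$ and $L\ge d/p$. If $k\ge p/2$, then $L\le2d/p$. If $k<p/2$, then $\rho>p/4$, so $L\le\ln p\le2\ln\rho$ and $t\ge16$. In either case

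$$\frac{8p}{d}\le t\le\frac{64\ln\rho}{L}\le\frac{64d\ln\rho}{\rho}\le\frac d{100}.$$

Consequently $N\ge p-d/8$, $r\ge50$, $N/32\le jt\le N/16$ and $j\le d/128$. These give

$$jt\ge p/64,\qquad 2H+j\le jt/2,\qquad N-2H-j\ge p-d/2\ge\sqrt{pk}.\tag{3}$$

Also $q=\Omega(pd/t)=\Omega(pdL/\ln\rho)$. We show that $q$ tests are too few.

Use $N$ candidates, all in $\mathbf P$. Place them by a uniform bijection into $r$ blocks of $t$ slots each. Choose $w$ uniformly and independently.

**The decision tree.** An answer in $\mathcal G_0$ depends on the blocks only if both endpoints are candidates, $X$ is conditioned on, and $Y$ is not. The answer then says whether the endpoints share a block. Reveal this bit for *every* test with two candidate endpoints. These bits determine the run.

Call a revealed "same block" a *hit* unless it follows by transitivity from earlier hits. The hits form a forest, and the times at which they occur determine the run. So the decision tree has at most $\binom qh$ leaves with exactly $h$ hits.

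A fixed forest with $h\le H$ edges lies within blocks with probability at most $(2/r)^h$. To see this, expose the slots of its at most $2h$ vertices, parents before children. Each non-root joins its parent's block with conditional probability at most $t/(N-2H)\le2/r$. Summing over the times of the first $H$ hits,

$$\Pr[\text{at least }H\text{ hits}]\le\binom qH\left(\frac2r\right)^H\le\left(\frac{2e}{100}\right)^H<0.06.\tag{4}$$

With fewer than $H$ hits, at most $2H$ choices of $w$ satisfy Lemma A.4(i).

**Conditioning sets that cover a block.** Fix a leaf with $h<H$ hits and forest $\Phi$. An *entry* is a pair $(v,\mathbf C)$ such that some test on the path to this leaf has candidate endpoint $v$ and conditioning set $\mathbf C$. There are at most $2q$ entries. An entry *succeeds* if $\mathbf C$ contains the rest of the block of $v$.

Let $E$ be the event that $\Phi$ lies within blocks and at least $N/8$ candidates have a successful entry. We bound $\Pr[E]$ without conditioning on reaching the leaf.

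Fix entries $(v_1,\mathbf C_1),\dots,(v_j,\mathbf C_j)$. Condition on any placement of the $v_i$ and the vertices of $\Phi$ in which $\Phi$ lies within blocks and the $v_i$ occupy distinct blocks. By (3), those $j$ blocks have at least $jt/2$ empty slots, and at least $\sqrt{pk}$ candidates remain unplaced.

For all $j$ entries to succeed, each empty slot in the block of $v_i$ must receive one of the at most $k$ members of $\mathbf C_i$. By (2), this has probability at most

$$\left(k/\sqrt{pk}\right)^{jt/4}=e^{-Ljt/8}.$$

On $E$, a greedy choice gives at least $(N/8-jt)^j\ge(N/16)^j$ sequences of $j$ successful entries in distinct blocks. There are at most $(2q)^j$ sequences in total. Markov's inequality gives

$$\Pr[E]\le(2/r)^h\,(32q/N)^j\,e^{-Ljt/8}.$$

Now $32q/N\le d/t\le\rho\le e^{Lt/32}$ and $Ljt\ge d/64$. Hence $\Pr[E]\le(2/r)^he^{-d/1000}$.

Sum over the leaves. The probability that the run has fewer than $H$ hits, yet has successful entries for at least $N/8$ candidates, is at most

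$$e^{-d/1000}\sum_h\binom qh(2/r)^h\le e^{-d/1000+2q/r}\le e^{-d/2000}<0.01.\tag{5}$$

**Conclusion.** By Lemma A.4, (4) and (5), a disagreement has probability at most $0.06+0.01+1/8+2H/N<1/3$. ∎

If $\rho$ is below the constant in Lemma A.6, the second term of (1) is $O(d^2)=O(p)$, and Lemma A.5 suffices. Lemmas A.3, A.5 and A.6 therefore prove Theorem 4.1.

### A.3 Proof of Theorem 4.2

*Lower bound.* Sets are $d$-separated exactly when all pairs across them are. So a vector test of size $\sigma$ can be simulated by at most $\sigma^2$ ordinary tests of order at most $\sigma$. For $\sigma\le\sqrt p$, Theorem 4.1 gives $\Omega(p^2/\sigma^2)$. Lemma A.5 gives $\Omega(p\log p)$, which dominates for larger $\sigma$.

*Upper bound.* Split $\mathbf A$ into $O(p/\sigma)$ pieces of size at most $\lfloor(\sigma-1)/2\rfloor$, and mark all variables live. Using only live variables and conditioning on $X$, test each pair of pieces. Also test each variable against the rest of its piece.

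When a test reports dependence, halve its sides to find a dependent pair in $O(\log p)$ tests. If the pair is marginally independent, call Check on one member, which returns $\mathbf K$. Otherwise mark one member dead and repeat the test. Return $\emptyset$ at the end. There are at most $p$ deletions, so the cost is $O(p^2/\sigma^2+p\log p)$.

Suppose $\mathbf Z_1\ne\emptyset$. By Lemma A.1, a pair that causes a deletion and meets $\mathbf K$ lies entirely in $\mathbf Z_1$ or entirely in $\mathbf Z_5$. So both groups always retain a live member. These two members are dependent given $X$, and the algorithm cannot reach the end. ∎

### A.4 Proof of Theorem 4.3

**The bisections are well defined.** The set $\mathbf R=\mathbf J\cup\mathbf A$ consists of the nodes independent of $X$ or of $Q$. It is ancestral and excludes $Y$. Let $\mathbf R'$ be its members with a directed path to $Y$ that is otherwise outside $\mathbf R$. Each depends on $Y$ given any other members of $\mathbf R$.

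Conversely, take a path from $Y$ to $\mathbf R$ that is active given a subset of $\mathbf R$. It has no collider before it enters $\mathbf R$, and the entering edge points out of $\mathbf R$. So its first node in $\mathbf R$ lies in $\mathbf R'$ and is not a collider. It follows that $\mathbf B=\mathbf R'\cap\mathbf A$, and that $w\perp Y\mid\mathbf J\cup\mathbf B$ for every $w\in\mathbf A\setminus\mathbf B$.

**No descendant of $X$ is returned.** Each accepted $b$ is independent of a variable that depends on $X$. Hence $\mathbf S$ lies in the set $\mathbf B_1$ of non-descendants of $X$ in $\mathbf B$. Members of $\mathbf I$ are also non-descendants. The members of $\mathbf B\setminus\mathbf B_1$ are mediators.

**Some $w$ has all its pivots accepted.** Let $W$ be a parentless common ancestor of $X$ and some $z\in\mathbf Z_5$, possibly $z$ itself. Every directed path from $W$ to $Y$ passes through $X$, since otherwise $z$ would have a trek to $Y$ avoiding $X$. Thus $W\in\mathbf A\setminus\mathbf B$, and $W$ is not an ancestor of any member of $\mathbf B_1$. Being parentless, it is independent of each of them.

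Let $\mathcal M$ be the moral graph of the ancestral set of $\mathbf J\cup\{Y\}$, which contains $W$ and $\mathbf B$. For $\mathbf C\subseteq\mathbf B$, the statement $W\perp Y\mid\mathbf J\cup\mathbf C$ is separation in $\mathcal M$.

We claim that a shortest path from $W$ to $Y$ in $\mathcal M$ avoiding $\mathbf J\cup\mathbf C$ contains no mediator. By C5, a parent of a mediator is a mediator or lies in $\mathbf J$. A child of a mediator in this ancestral set is a mediator or $Y$. So the node preceding the first mediator on the path can be adjacent to it only as a fellow parent of $Y$. The path could then be shortened, which proves the claim.

Hence no mediator is a pivot for $W$, and all its pivots are accepted. Its loop ends with $W\perp Y\mid\mathbf J\cup\mathbf S$. This remains true as $\mathbf S$ grows, because separation in $\mathcal M$ is monotone.

**The output is valid.** Suppose a backdoor path is active given $\mathbf I\cup\mathbf S$. Turn it into an active walk by detouring from each collider to a nearest conditioned descendant and back. The detours avoid $X$, which has no descendant in $\mathbf I\cup\mathbf S$. Prepend a directed path from $W$ to $X$, which avoids $\mathbf I\cup\mathbf S$. The result is active given $\mathbf J\cup\mathbf S$, a contradiction.

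Each bisection enlarges $\mathbf S$ or ends the loop for one $w$, so there are at most $p$ of them. Since C3 implies C5, Lemma A.5 gives optimality. ∎

### A.5 Proof of Theorem 4.4

Let $m=\lfloor(p-1)/2\rfloor$. The covariates are $Q$, a set $\mathbf U$ of size $m$, a set $\mathbf B$, and isolated padding. Choose distinct $w,v\in\mathbf U$ uniformly. For (a), let $|\mathbf B|=1$ and omit $v'$ below. For (b), let $|\mathbf B|=m$ and choose $v'\in\mathbf B$ uniformly.

Put $\mathbf M=\mathbf B\setminus v'$ and $\mathbf U'=\mathbf U\setminus\{w,v\}$. Order these variables as

$$w,\ v,\ v',\ X,\ \mathbf M,\ \mathbf U'.$$

Include every forward edge except those from $w$ to $\{v\}\cup\mathbf B$. Give $Y$ the parents $\{X,Q\}\cup\mathbf B$.

This graph $\mathcal G$ satisfies C1, C2 and C4, with $\mathbf Z_5=\{w\}$, $\mathbf Z_1=\{v,v'\}$ and mediators $\mathbf M$. In (a), exactly one edge violates C5. Every VAS contains $v$ and avoids $\mathbf U'$, so a fixed output is correct with probability at most $2/m$.

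Let $\mathcal G^+$ restore the omitted edges. Its skeleton and $v$-structures do not depend on the random choices. Compare the two graphs on a vector test with variable set $\mathbf V$.

- If $\mathbf V$ meets $\mathbf U'$, the moral graphs coincide.
- Suppose $\mathbf V$ misses $\mathbf U'$ but meets $\{X,Y\}\cup\mathbf M$. The moral graphs differ only in edges from $w$ to $\mathbf M$. The neighbors of $w$ lie in a clique present in both, and $w$ is adjacent to $v$ in both. A disagreement therefore requires $w$ to be tested and $v$ to be conditioned on.
- Otherwise $\mathbf V$ contains only $w,v,v',Q$ and padding. A disagreement requires $w$ and one of $v,v'$.

So a disagreement implies $\mathbf V\cap\mathbf U=\{w,v\}$ or $\mathbf V\cap(\mathbf U\cup\mathbf B)=\{w,v'\}$. For a fixed test this has probability at most $3/(m(m-1))$. The run on $\mathcal G^+$ is independent of the random choices. Hence $q$ tests succeed on $\mathcal G$ with probability at most $3q/(m(m-1))+2/m$, which forces $q=\Omega(p^2)$.

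It remains to run LDP on (b), following Algorithm 1 of Maasch et al. (2024). Steps 1–4 remove only $Q$ and the padding. Step 5 sets $\mathbf Z_{\rm Mix}=\mathbf U$ and leaves $\mathbf B$. Step 6 detects $w\perp v'$, placing $v'$ in $\mathbf Z_1$ and $w$ in $\mathbf Z_{1,5}$. It then places $v$ in $\mathbf Z_1$ because $w\perp v$, and labels the rest post-treatment. Step 7 places $w$ in $\mathbf Z_5$. Step 8 confirms $w\perp Y\mid X,v,v'$ and returns the VAS $\{v,v'\}$. ∎

### A.6 Proof of Theorem 4.5

Let $m=\lfloor(p-2)/2\rfloor$ and let $\pi$ be a uniform permutation. The graph $\mathcal G_0$ has the edges $Q\to Y$ and $W_0\to X\to Y$. For $1\le i\le m$, it also has

$$b_i\to X,\qquad b_i\to Y,\qquad b_{\pi(i)}\to u_i\to X.$$

Any remaining covariate is isolated. Obtain $\mathcal G$ by deleting $b_{\pi(i)}\to u_i$ for a uniform $i$. Both graphs satisfy C1–C4, and the deletion moves $u_i$ from $\mathbf Z_1$ to $\mathbf Z_5$.

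If a test involves $X$ or $Y$, all the $u$'s and $b$'s form a clique in the moral graph. Its answer then depends on neither $\pi$ nor the deletion. Any other test reports dependence exactly when its endpoints are joined by a matching edge. So the graphs disagree only when the endpoints are $u_i$ and $b_{\pi(i)}$.

The run on $\mathcal G_0$ is determined by the times at which it finds a new matching edge. Let $h=\lceil m/8\rceil$ and $q\le m^2/100$. The run finds $h$ matching edges with probability at most

$$\binom qh(m-h)^{-h}\le(16e/100)^h=o(1).$$

A disagreement thus has probability at most $1/8+o(1)$. The comparison at the start of Section A.2 completes the proof. ∎
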